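\documentclass[11pt]{article}
\usepackage[left=1.1in, right=1.1in, top=1in, bottom=1in]{geometry}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}

\title{Learning in Strategic Queuing Networks:\\
One-Packet Buffers Suffice in Every Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
How much spare capacity does a network need when its routers learn independently where to send packets? Abel, Kolumbus, Mart\'in Duque, Palma Foster and Tardos (2025) proved that a constant factor is enough, without timestamps, when each server can store one packet. Their theorem concerns a single layer of servers that all queues can reach, and they asked about general topologies and buffer sizes. We show that rewarding routers only for accepted packets then gives no constant factor, even when every route has at most two servers.

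Our main result is that a simple local protocol restores a constant factor in every directed network with asynchronous routers. Each router may address a neighbor or itself, and it is rewarded if the addressed buffer is empty. With one-packet buffers, no-regret learners whose mixed strategies change slowly keep every queue stable whenever slightly more than $4$ times the traffic can be routed as a flow. The factor does not depend on the size, depth, degrees or rates of the network, and no central scheduler can guarantee a smaller one. For buffers of size $b$ the factor is $1+O(1/b)$, and this order is also optimal. Low regret alone is not enough: it allows a loss proportional to the depth. Our proof combines low regret with an entropy inequality that limits the reward slow learners can collect without delivering packets.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper studies networks in which every router runs its own learning algorithm and the routers inside the network have almost no storage. The study of queues as selfish learners goes back to \citet{GT}. In their model a server has no buffer, and no-regret learning keeps the queues bounded if the capacity is doubled and servers prefer older packets. \citet{Abel} found that a buffer for one packet at each server makes timestamps unnecessary. For arrival rates below $\frac12$, they proved stability when the total service rate exceeds three times the total arrival rate. \citet{PT} then determined the exact factor, $1/(1-\lambda_{\max})$, where $\lambda_{\max}$ is the largest arrival rate. In both papers every queue can reach every server, and a packet leaves after one service. The other central question of \citet{Abel} is what happens in more complex topologies and with general buffer sizes.

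Two difficulties appear in a network. First, a router sees only its neighbors, so it may keep feeding a path whose bottleneck lies further on and is needed by someone else. Second, a full buffer blocks the router behind it, and an empty buffer starves the router ahead. Bounding these losses one hop at a time gives a factor that grows with the length of the routes. Backpressure routing deals with the first difficulty by letting backlogs decrease along each route, but buffers of size one leave no room for such a slope.

We keep the one-bit feedback of \citet{Abel} and let each router treat its own buffer as one more server. At its turn, a router addresses either an out-neighbor or itself. It receives reward $1$ if the addressed buffer is empty, and if it holds a packet, the packet moves there. A router with no packet still plays, so that its request is only a probe. The two ends of the network have no small buffer, so they imitate one by tossing coins. The exit acts as empty half of the time, and a queue acts as occupied slightly more than half of the time when its backlog is large. There are no timestamps or priorities, and no router needs to know anything about the graph beyond its out-neighbors.

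Our main result, Theorem~\ref{thm:main}, is that this protocol is stable in \emph{every} directed network in which $4(1+\varepsilon)$ times the arrival rates can be routed as a flow. It holds for all learning algorithms with small regret and slowly changing mixed strategies, including a standard version of EXP3, and it does not require play to converge. The factor $4$ is needed even by a central scheduler that sees the whole state (Lemma~\ref{lm:central}). So, in the worst case over networks, independent learners need no more capacity than full coordination. With buffers of size $b$ we obtain the factor $1+O(1/b)$, against a centralized lower bound of $1+1/b$. The same factors hold for traffic with many destinations, given one buffer per destination (Corollary~\ref{cor:multi}). Our routers act at the rings of independent Poisson clocks, whereas \citet{Abel} use synchronous rounds; the proof relies on this difference.

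The proof bounds one quantity from both sides: the total reward the routers gain over always addressing themselves. Low regret makes it large, because each router could have followed a feasible flow, and along a flow the rewards telescope. For the other direction, we show that every unit of this reward produces at least one unit of entropy in the buffers. Small buffers hold a bounded amount of entropy, and the rest must be paid for by packets leaving long queues. Neither bound loses anything per hop.

Two examples explain the hypotheses. If routers must forward and are rewarded only for accepted packets, an equilibrium can be unstable with any amount of spare capacity (Theorem~\ref{thm:myopic}). If routers use our rewards but may change their strategies abruptly, they can have low regret and still lose a factor proportional to the depth (Theorem~\ref{thm:regretonly}).

\paragraph{Related Work.}
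The closest work on learning in multi-hop networks is that of \citet{FHL}, who extend the model of \citet{GT} to acyclic networks with an \emph{unbounded} queue at every intermediate node. They show that rewarding successful transmissions gives no constant factor there. They recover the factor $2$ by using differences of queue lengths as utilities and giving priority to longer queues. Our reward also compares the two ends of an arc, and that idea is theirs and, before them, that of backpressure routing \citep{TE,AL}. Their argument lets the internal queues grow large, which ours cannot. For a single layer without buffers, \citet{SBP} and \citet{FLW} design cooperative algorithms that need no spare capacity.

Finite buffers have also been studied without strategic agents. \citet{GLS} and \citet{LMS} adapt backpressure to this setting, with guarantees that use buffers growing with the length of the routes or the number of nodes. \citet{JMS} study buffers of constant size in large wireless networks. We are not aware of an earlier constant-factor guarantee for learning routers in general networks with bounded buffers.

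Our tools come from interacting particle systems. With fixed strategies and one-packet buffers, the network is an exclusion process, which has product-form stationary laws when the rates are balanced at every node \citep{Spitzer}. Our condition~\eqref{eq:balance} for larger buffers is the corresponding product-form condition for misanthrope processes \citep{CT}. Lemma~\ref{lm:entropy} follows the relative entropy method \citep{Yau}, and its last step is the usual derivation of the second law in stochastic thermodynamics \citep{Seifert}. The new observation is that, for unbalanced rates, the defect in the product form is exactly the total reward of the learners. This lets us use the entropy inequality as a smoothness inequality in the sense of \citet{Roughgarden}. Slowly varying weights on top of a product-form chain are also central to the scheduling algorithm of \citet{SS}.

\section{Model}\label{sec:model}
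A network is a directed graph on $n$ \emph{queues}, $m$ \emph{servers} and one \emph{exit}. Every arc goes from a queue to a server, from a server to another server, or from a server to the exit. Cycles are allowed. The queues and servers are the $N=n+m$ \emph{routers}. Queue $i$ has unlimited storage and holds $Q_i$ packets. Server $v$ holds $X_v\in\{0,\dots,b\}$ packets, including any packet in service. The network starts empty, and packets are never dropped.

Packets arrive at queue $i$ at rate $\lambda_i>0$, and router $u$ gets \emph{turns} at rate $\mu_u>0$, according to independent Poisson processes. In one turn a router can pass at most one packet along one of its arcs. We scale the rates so that $\sum_i\lambda_i+\sum_u\mu_u=1$ and number the events as \emph{steps} $t=0,1,\dots$. Thus each step is an arrival at $i$ with probability $\lambda_i$, or a turn of $u$ with probability $\mu_u$.

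\begin{definition}
The network is \emph{stable} if $\sup_t\E\sum_iQ_i(t)<\infty$. A vector $\Lambda\in\mathbb R^n_{\ge0}$ is \emph{routable} if some nonnegative flow on the arcs has outflow $\Lambda_i$ at each queue $i$, is conserved at each server, and has outflow at most $\mu_u$ at each router $u$.
\end{definition}

Stability requires $\lambda$ to be routable, whatever the buffers are. Small buffers require more, even from a central scheduler.

\begin{lemma}\label{lm:central}
Suppose that $b=1$ and $0<\kappa<4$, or that $b$ is arbitrary and $0<\kappa<1+1/b$. There is a network in which $\kappa\lambda$ is routable and no schedule is stable.
\end{lemma}
\begin{proof}
Take a path with a queue $0$ and servers $1,\dots,L$, all of rate $\mu$, and let $\lambda=\mu/\kappa$. Compare any schedule with a greedy system that has the same turns, has an infinite supply at the queue, and moves a packet whenever it can. We claim that at all times each router has forwarded at least as many packets in the greedy system. Indeed, suppose this holds before a turn of $j$, with equality at $j$. Then in the greedy system $j$ holds at least as many packets, and its successor has at least as much room. So if the schedule moves a packet, the greedy system does too.

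For $b=1$, the greedy system is the totally asymmetric exclusion process on $L$ sites with entry, hopping and exit rates $\mu$. Its stationary throughput is $\mu(L+2)/(4L+2)$ \citep{DDM}, which is below $\lambda$ for large $L$. For general $b$ take $L=1$. The stationary occupancy is uniform on $\{0,\dots,b\}$, so the throughput is $\mu b/(b+1)<\lambda$. In both cases the expected backlog grows linearly.
\end{proof}

We describe the protocol for all buffer sizes at once.

\begin{definition}\label{def:rule}
An \emph{admission rule} consists of a positive probability distribution $w$ on $\{0,\dots,b\}$, costs $\phi(k)\in[0,1]$, and acceptance probabilities $g(k,l)\in[0,1]$ with $g(0,l)=g(k,b)=0$. We require that $F(k,l)=w(k)w(l)g(k,l)$, extended by zero outside $\{0,\dots,b\}^2$, satisfies
\begin{equation}\label{eq:balance}
F(k,l)-F(k+1,l-1)=w(k)w(l)\bigl(\phi(k)-\phi(l)\bigr)\qquad(0\le k,l\le b).
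\end{equation}
The \emph{efficiency} of the rule is $\gamma=\Cov(\ell,\phi(\ell))$, where $\ell\sim w$.
\end{definition}

The main example is $b=1$ with $w=(\frac12,\frac12)$, $\phi(k)=k$ and $g(1,0)=1$. Here a packet is accepted exactly when the addressed buffer is empty, and $\gamma=\frac14$.

The queues use two parameters, a number $\theta_0\in(0,1]$ and a positive integer $B$. Define
\[
\sigma(q)=\min\Bigl(1,\frac qB\Bigr),\qquad
\theta(q)=\theta_0\min\Bigl(1,\frac{(q-B)^+}{B}\Bigr),\qquad
w_\theta(k)=\frac{w(k)\exp(\theta k)}{\sum_lw(l)\exp(\theta l)}.
\]
Write $\theta_i=\theta(Q_i)$ and $\sigma_i=\sigma(Q_i)$ for a queue, and $\sigma_u=1$ for a server. A turn of router $u$ proceeds as follows.
\begin{enumerate}[leftmargin=*]
\item With probability $1-\sigma_u$ the turn is skipped. In particular, an empty queue always skips. Otherwise $u$ addresses a node $v$ drawn from its current mixed strategy $p_u$ on the set $A_u$, which consists of $u$ and its out-neighbors.
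\item The nodes $u$ and $v$ show \emph{levels} $\ell_u,\ell_v\in\{0,\dots,b\}$. A server shows the number of packets it holds. The exit shows a fresh sample from $w$, and queue $i$ shows a fresh sample from $w_{\theta_i}$.
\item Router $u$ receives reward $1-\phi(\ell_v)$. If $v\ne u$, one packet moves from $u$ to $v$ with probability $g(\ell_u,\ell_v)$.
\end{enumerate}
The strategy $p_u(t)$ may depend on the entire history before step $t$, although we will see that a router needs only its own rewards.

\section{Analysis}\label{sec:analysis}
In our main theorem, a router is called \emph{$(\delta,T)$-steady} if its expected regret and the expected movement of its mixed strategy are both at most $\delta T$ in every period of $T$ steps. Conditions~\ref{con:regret} and~\ref{con:move} below make this precise.

\begin{theorem}\label{thm:main}
Fix an admission rule of efficiency $\gamma>0$ and a number $\varepsilon\in(0,1]$. There is a $\theta_0\in(0,1]$ with the following property. For every network in which $(1+\varepsilon)\lambda/\gamma$ is routable, there is a $\delta>0$ such that the network is stable whenever $T\ge1/\delta$, $B\ge T/\delta$, and all routers are $(\delta,T)$-steady. Moreover, every moment of the backlog is bounded uniformly in time.

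For $b=1$ there is a rule with $\gamma=\frac14$. For every $b$ there is a rule with $\gamma\ge1-220/(b+1)$.
\end{theorem}

The rules for large $b$ are constructed in Section~\ref{sec:ext}. As in \citet{GT} and \citet{Abel}, we pass from negative drift to stability by a theorem of \citet{PR}, of which we need only the following case.

\begin{theorem}\label{thm:PR}
Let $\Phi_0=0,\Phi_1,\Phi_2,\dots$ be a nonnegative adapted sequence with uniformly bounded increments. Suppose there are constants $\alpha,\beta>0$ such that the conditional expectation of $\Phi_{k+1}-\Phi_k$ given the past is at most $-\alpha$ whenever $\Phi_k\ge\beta$. Then $\sup_k\E[\Phi_k^r]<\infty$ for every $r>0$.
\end{theorem}

We divide the steps into consecutive \emph{periods} of length $T$, and apply Theorem~\ref{thm:PR} to the potential
\[
\Phi=\sum_i\sum_{q=1}^{Q_i}\theta(q)
\]
at the starts of the periods. Let $h(\theta)=\sum_kw_\theta(k)\phi(k)$. Since $h'(0)=\gamma$, we can fix $\theta_0\in(0,1]$ so that
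\begin{equation}\label{eq:theta}
\frac{1+\varepsilon}{\gamma}\bigl(h(\theta)-h(0)\bigr)\ge\Bigl(1+\frac\varepsilon2\Bigr)\theta\qquad(0\le\theta\le\theta_0).
\end{equation}
Let $s_v$ be the expected value of $\phi(\ell_v)$ in the current state. It equals $\phi(X_v)$ for a server, $h(\theta_v)$ for a queue, and $h(0)$ for the exit. Addressing $v$ therefore gives router $u$ expected reward $\mu_u\sigma_u(1-s_v)$ in the current step.

Router $u$ is $(\delta,T)$-steady if the next two conditions hold for every period. The sums run over the steps of the period, and the expectations are conditional on the history at its start. We always take $\delta\le1$.

\begin{condition}[Regret]\label{con:regret}
For every $a\in A_u$,
$\;\E\sum_t\mu_u\sigma_u(t)\bigl(\sum_{v\in A_u}p_{uv}(t)s_v(t)-s_a(t)\bigr)\le\delta T$.
\end{condition}

\begin{condition}[Movement]\label{con:move}
$\E\sum_t\|p_u(t+1)-p_u(t)\|_1\le\delta T$.
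\end{condition}

An arc $e=(u,v)$ is addressed in the current step with probability $r_e=\mu_u\sigma_up_{uv}$. The strategies and queue lengths affect the servers only through $\xi=((r_e)_e,(\theta_i)_i)$. We call any such pair with $r_e\ge0$, $\sum_er_e\le1$ and $\theta_i\in[0,1]$ a \emph{profile}.

Given a profile $\xi$ and server contents $x\in\{0,\dots,b\}^m$, a packet crosses $e=(u,v)$ with probability $\rho_e(x)=r_e\,\E_x\,g(\ell_u,\ell_v)$, where $\E_x$ averages over the levels shown in state $x$. The new state is denoted by $x^e$. With the remaining probability, $x$ does not change. Let $P_\xi$ be this transition operator. Put $c_e=\theta_i$ if $e$ leaves queue $i$, and $c_e=0$ otherwise. The two quantities we compare are
\[
R_\xi(x)=\sum_{e=(u,v)}r_e\,(s_u-s_v),\qquad
W_\xi(x)=\sum_e\rho_e(x)\,c_e .
\]
Here $R_\xi\in[-1,1]$ is the routers' total expected reward in excess of what they would get by addressing themselves. The quantity $W_\xi\in[0,1]$ is the expected decrease of $\Phi$ due to departures from the queues. We write $R_t$ and $W_t$ for their values at step $t$ of the actual process.

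The next two lemmas show that $R$ cannot exceed $W$ by much on average. The first treats a fixed profile, and is the core of the paper. Let $H=2+m\ln(1/\min_kw(k))$.

\begin{lemma}\label{lm:entropy}
For every profile $\xi$, every state $x$ and every $\tau\ge1$,
\[
\sum_{t=0}^{\tau-1}P_\xi^t(R_\xi-W_\xi)(x)\le H .
\]
\end{lemma}
\begin{proof}
Let $\nu(x)=\prod_vw(x_v)$, the product being over the servers. For an arc $e$ and a state $y$, let
\[
\rho^*_e(y)=\frac{\nu(x)\rho_e(x)\exp(-c_e)}{\nu(y)}
\]
if $y=x^e$ for a state $x$, which is then unique, and let $\rho_e^*(y)=0$ otherwise. We claim that for $e=(u,v)$,
\begin{equation}\label{eq:adjoint}
\rho^*_e(y)=r_e\,\E_y\frac{F(\ell_u+1,\ell_v-1)}{w(\ell_u)w(\ell_v)} .
\end{equation}
If there is no such $x$, both sides vanish. Otherwise there are three cases.
\begin{itemize}[leftmargin=*]
\item If $u$ and $v$ are servers, then $x_u=y_u+1$ and $x_v=y_v-1$, and \eqref{eq:adjoint} is the definition of $F$.
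\item If $v$ is the exit, both sides equal $r_e\sum_{l=0}^{b-1}F(y_u+1,l)/w(y_u)$, because $g(\cdot,b)=0$.
\item If $u$ is a queue, write $\theta=\theta_u$. Since $g(0,\cdot)=0$,
\[
\rho_e^*(y)=r_e\sum_{k=1}^b\frac{w_\theta(k)\exp(-\theta)}{w(k)}\cdot\frac{F(k,y_v-1)}{w(y_v)} .
\]
The first fraction equals $w_\theta(k-1)/w(k-1)$, which gives \eqref{eq:adjoint} with $\ell_u=k-1$.
\end{itemize}
By \eqref{eq:adjoint} and \eqref{eq:balance}, $\rho_e(y)-\rho_e^*(y)=r_e(s_u-s_v)$. Summing over the arcs,
\begin{equation}\label{eq:Z}
Z(y):=1-\sum_e\rho_e(y)+\sum_e\rho_e^*(y)=1-R_\xi(y).
\end{equation}

Now let $X$ have any law $\pi$. Let $X'$ be the state after one step of $P_\xi$, with law $\pi'$. Let $c=c_e$ if a packet crossed $e$ in this step, and $c=0$ if no packet moved. Consider
\[
U=\frac{\nu(X)}{\pi(X)}\cdot\frac{\pi'(X')}{\nu(X')}\cdot\frac{\exp(-c)}{Z(X')} .
\]
By definition, $\nu(y)Z(y)$ is the sum, over all transitions from a state $x$ to $y$ (including the idle one), of $\nu(x)\exp(-c)$ times the probability of the transition. Hence $U$ is almost surely positive and finite, and $\E U\le\sum_y\pi'(y)=1$. Jensen's inequality gives $\E\ln U\le0$. In terms of the relative entropy $D(\pi)=\sum_x\pi(x)\ln(\pi(x)/\nu(x))$, this says
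\[
-\E\ln Z(X')\le D(\pi)-D(\pi')+\E W_\xi(X).
\]
By \eqref{eq:Z}, the left side is at least $\E R_\xi(X')$.

Sum this inequality over $\tau$ steps of the chain started at $x$. Relative entropy is nonnegative, and it starts at $\ln(1/\nu(x))\le H-2$. So $\sum_{t=1}^{\tau}P_\xi^tR_\xi(x)\le H-2+\sum_{t=0}^{\tau-1}P_\xi^tW_\xi(x)$. Shifting the range of the first sum to $0,\dots,\tau-1$ changes it by at most $2$.
\end{proof}

Lemma~\ref{lm:entropy} holds from every initial state and involves no mixing time. We can therefore apply it on short blocks, during which the strategies hardly move.

\begin{lemma}\label{lm:slow}
If $T\ge1/\delta$, $B\ge T/\delta$ and all routers satisfy Condition~\ref{con:move}, then in every period
\[
\E\sum_t(R_t-W_t)\le(2H+36b)\,\delta^{1/3}T .
\]
\end{lemma}
\begin{proof}
For two profiles let $\|\xi-\xi'\|=\sum_e|r_e-r_e'|+b\sum_i|\theta_i-\theta_i'|$. The mean under $w_\theta$ of a function with values in $[0,1]$ is $b$-Lipschitz in $\theta$, since its derivative is the covariance of that function with the level. It follows that in every state,
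\[
\sum_e|\rho_e-\rho_e'|\le\|\xi-\xi'\|,\qquad
|R_\xi-R_{\xi'}|\le\|\xi-\xi'\|,\qquad
|W_\xi-W_{\xi'}|\le2\|\xi-\xi'\| .
\]
The function $Y_\xi=R_\xi-W_\xi$ has values in $[-2,1]$, and $|Y_\xi-Y_{\xi'}|\le3\|\xi-\xi'\|$. Also $|(P_\xi-P_{\xi'})G|\le3\|\xi-\xi'\|$ for every function $G$ with values in $[-2,1]$.

Cut the period into blocks of $\tau=\lceil\delta^{-1/3}\rceil$ steps, the last one possibly shorter. Condition on the history at the start of a block, and number its steps from $0$. Let $\xi_t$ be the profile at step $t$, and let $\Delta$ be the sum of $\|\xi_{t+1}-\xi_t\|$ over the block. With $P=P_{\xi_0}$ and $Y=Y_{\xi_0}$, telescoping gives
\[
\E\,Y(X(t))-P^tY(X(0))
=\sum_{j<t}\E\Bigl[(P_{\xi_j}-P)P^{t-j-1}Y\,(X(j))\Bigr]\le3t\,\E\Delta .
\]
Replacing $Y(X(t))$ by $Y_{\xi_t}(X(t))=R_t-W_t$ adds at most $3\E\Delta$. By Lemma~\ref{lm:entropy}, the block contributes at most $H+3\tau^2\E\Delta$ to the sum in the statement.

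In each step at most one queue length changes, and it changes by one. The functions $\sigma$ and $\theta$ are Lipschitz with constant $1/B\le\delta$. Using Condition~\ref{con:move} and $\sum_u\mu_u\le1$, the expected sum of $\Delta$ over all blocks is at most $\delta T+\delta T+b\delta T\le3b\delta T$. Finally, $\tau^2\le4\delta^{-2/3}$, and the number of blocks is at most $T/\tau+1\le2\delta^{1/3}T$.
\end{proof}

Low regret bounds $R$ from the other side.

\begin{lemma}\label{lm:regret}
If $(1+\varepsilon)\lambda/\gamma$ is routable, $B\ge T/\delta$ and all routers satisfy Condition~\ref{con:regret}, then in every period
\[
\E\sum_tR_t\ge\Bigl(1+\frac\varepsilon2\Bigr)\E\sum_t\sum_i\lambda_i\theta_i(t)-(N+3)\delta T .
\]
\end{lemma}
\begin{proof}
Let $S$ be the set of queues holding at least $B+T$ packets at the start of the period. These queues have $\sigma_i=1$ throughout. Decompose a flow routing $(1+\varepsilon)\lambda/\gamma$ into paths and cycles, and let $f$ be the sum of the paths that start in $S$.

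For router $u$, average Condition~\ref{con:regret} over the distribution that gives probability $f_{uv}/\mu_u$ to each out-neighbor $v$ and the remaining probability to $u$. Since $\sigma_u=1$ whenever $f$ has positive outflow at $u$, we get
\[
\E\sum_t\sum_vr_{uv}(t)\bigl(s_u(t)-s_v(t)\bigr)\ge\E\sum_t\sum_vf_{uv}\bigl(s_u(t)-s_v(t)\bigr)-\delta T .
\]
Sum over the $N$ routers. The left side becomes $\E\sum_tR_t$. On the right, the terms of the servers cancel by flow conservation. By \eqref{eq:theta}, what remains at each step is
\[
\sum_{i\in S}\frac{(1+\varepsilon)\lambda_i}{\gamma}\bigl(h(\theta_i(t))-h(0)\bigr)\ge\Bigl(1+\frac\varepsilon2\Bigr)\sum_{i\in S}\lambda_i\theta_i(t).
\]
A queue outside $S$ holds at most $B+2T$ packets during the period, so it has $\theta_i(t)\le2T/B\le2\delta$. Adding these queues to the last sum increases the right side by at most $3\delta$ per step.
\end{proof}

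Before combining the lemmas, we check that a standard bandit algorithm is steady. We use EXP3 \citep{Auer} with the fixed-share step of \citet{HW}. The router has $d=|A_u|$ actions and starts from the uniform distribution. After addressing $a$, it multiplies $p_a$ by $\exp(-\eta\,\phi(\ell_a)/p_a)$ and normalizes to get a distribution $\tilde p$. Its new strategy is $p'_v=(1-\eta^2)\tilde p_v+\eta^2/d$. It does not need to know when periods begin.

\begin{lemma}\label{lm:exp3}
With $\eta=\delta/(d+4)$, this algorithm is $(\delta,T)$-steady for every $T\ge\frac{2}{\delta\eta}\ln\frac d{\eta^2}$. This holds for all $B$ and $\theta_0$, whatever the other routers do.
\end{lemma}
\begin{proof}
Let $\hat s_v=\one[v=a]\,\phi(\ell_a)/p_a$ at a step where the router addresses $a$, and let $\hat s=0$ at all other steps. Given the past, $\hat s_v$ has mean $\mu_u\sigma_us_v$, and $\sum_vp_v\hat s_v^2$ has mean at most $d$. The inequalities $\exp(-z)\le1-z+z^2/2$ for $z\ge0$ and $\ln(1-\eta^2)\ge-2\eta^2$ give, for every action $j$,
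\[
\ln p'_j-\ln p_j\ge\eta\Bigl(\sum_vp_v\hat s_v-\hat s_j\Bigr)-\frac{\eta^2}2\sum_vp_v\hat s_v^2-2\eta^2 .
\]
Sum over a period and use $\eta^2/d\le p_j\le1$. The expected regret against $j$ is at most $\eta^{-1}\ln(d/\eta^2)+\eta(d/2+2)T\le\delta T$.

For the movement, $\tilde p_a\ge p_a\exp(-\eta/p_a)\ge p_a-\eta$, and no other coordinate decreases from $p$ to $\tilde p$. Hence $\|p'-p\|_1\le2\eta+2\eta^2\le\delta$ at every step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An arrival at queue $i$ raises $\Phi$ by $\theta(Q_i+1)\le\theta_i+\delta$, and a departure from it lowers $\Phi$ by $\theta_i$. So the expected change of $\Phi$ over a period is at most $\E\sum_t\bigl(\sum_i\lambda_i\theta_i(t)+\delta-W_t\bigr)$. By Lemmas~\ref{lm:slow} and~\ref{lm:regret}, this is at most
\[
-\frac\varepsilon2\,\E\sum_t\sum_i\lambda_i\theta_i(t)+C\delta^{1/3}T,
\qquad\text{where }C=2H+36b+N+4 .
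\]
Let $\lambda_{\min}=\min_i\lambda_i$ and choose
\[
\delta=\Bigl(\frac{\varepsilon\theta_0\lambda_{\min}}{4C}\Bigr)^3 .
\]
Suppose $\Phi\ge n(2B+T)$ at the start of a period. Since $\Phi\le\sum_iQ_i$, some queue holds at least $2B+T$ packets, and it has $\theta_i=\theta_0$ throughout the period. The expected change of $\Phi$ is then at most $-\varepsilon\theta_0\lambda_{\min}T/4$.

The potential changes by at most $T$ in a period, so Theorem~\ref{thm:PR} bounds all its moments at the starts of the periods. The same follows for the backlog at all steps, because $Q_i\le2B+\Phi/\theta_0$ and $Q_i$ changes by at most $T$ within a period. The rule for $b=1$ was given after Definition~\ref{def:rule}, and Lemma~\ref{lm:rule} below gives the rule for general $b$.
\end{proof}

The size of the network enters only through $\delta$, $T$ and $B$. For a fixed rule and fixed $\varepsilon$, and with the algorithm of Lemma~\ref{lm:exp3}, the numbers $1/\delta$, $T$ and $B$ can all be taken polynomial in $N$ and $1/\lambda_{\min}$.

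We now turn to the two lower bounds. The first shows that Condition~\ref{con:move} cannot be dropped. The routers in it coordinate through the state of the network, which a regret bound does not rule out.

\begin{theorem}[Lower Bound for Regret Alone]\label{thm:regretonly}
Consider the protocol for $b=1$ on a path with one queue and $L\ge9$ servers, all of rate $\mu$, and let $\lambda>\mu/(L+2)$. For every $\theta_0$ and $\delta$, every sufficiently large $T$ and every $B$, there are strategies that satisfy Condition~\ref{con:regret} and leave the network unstable.
\end{theorem}
\begin{proof}
Number the routers $0,\dots,L$, with $0$ the queue. In a period that starts with fewer than $2B+T$ packets in the queue, every router runs a fresh copy of the algorithm of Lemma~\ref{lm:exp3}. In any other period the queue never skips, and it shows level $1$ with a fixed probability $a=w_{\theta_0}(1)\in(\frac12,\frac34)$. The routers then follow a script. One router at a time is \emph{called}, and it addresses its successor until a packet moves. All other routers address themselves.

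The script first empties the servers, by repeatedly calling the last occupied one. Then it repeats the following cycle.
\begin{itemize}[leftmargin=*]
\item For $k=1,\dots,L$, call $k-1,k-2,\dots,0$. After this, exactly the servers $1,\dots,k$ are full.
\item For $k=L,\dots,1$, call $k,k+1,\dots,L$. After this, exactly the servers $1,\dots,k-1$ are full.
\end{itemize}
Measure time in units of $1/\mu$ steps, and let $\beta=1/a-1\in(0,1)$. The mean length of a call is $1+\beta$ for the queue, $2$ for server $L$, and $1$ otherwise. A cycle therefore delivers $L$ packets in mean time $\Gamma=L(L+2+\beta)$. The mean time for which server $j$ is full in a cycle is
\[
O_j=\sum_{k=j}^L\bigl(k-1+\beta\,\one[j\ge2]\bigr)+\sum_{k=j+1}^L(L-k+2)+j\bigl(1+\one[j=L]\bigr).
\]
Thus $O_1=L^2$, $O_L\le3L$, and $O_j-O_{j+1}\le L-1+\beta<L$ for $1\le j<L$.

Measure each router's expected reward per cycle relative to always addressing itself. A server $j<L$ earns $L$, while always addressing its successor would earn $O_j-O_{j+1}<L$. The queue and server $L$ earn nonnegative amounts. Always addressing the successor would earn them $a\Gamma-O_1$ and $O_L-\Gamma/2$ respectively, and both are at most $0$ for $L\ge9$. So no router has positive expected regret over a cycle against either action.

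The cycles are independent and identically distributed. The initial emptying, and the part of the last cycle that overruns the period, have expected length bounded independently of $T$ and $B$. By Wald's identity, the expected regret in a scripted period is $O(1)$, and the expected number of departures from the queue is at most $\mu T/(L+2)+O(1)$. For large $T$, Condition~\ref{con:regret} therefore holds, and the queue has uniformly positive drift over periods that start with at least $2B+T$ packets. The queue reaches any given length with positive probability. From a large enough length it grows linearly with positive probability, by Azuma's inequality.
\end{proof}

The second lower bound shows why we changed the rewards. The direct extension of the model of \citet{Abel} to networks is the following \emph{myopic protocol}. A router acts only if it holds a packet, and it must address an out-neighbor. The exit always accepts, and a server accepts if its one-packet buffer is empty. The reward is $1$ if the packet is accepted and $0$ otherwise. \citet{FHL} showed that such rewards fail when internal queues are unbounded. One might hope that small buffers repair this, since they pass congestion upstream. They do not.

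\begin{theorem}[Lower Bound for the Myopic Protocol]\label{thm:myopic}
For every $\kappa\ge1$ there is a network with at most two servers on each route, in which $\kappa\lambda$ is routable, with the following property. Under the myopic protocol, some fixed mixed strategies have nonpositive long-run average expected regret against every action and leave the network unstable.
\end{theorem}
\begin{proof}
We work in continuous time, with unnormalized rates. Let $\beta=1/(4\kappa)$ and $M=24\kappa$. There are three queues, with arrival rates $4\beta$, $1-2\beta$, $1$ and turn rates $1$, $M$, $M$. A server $v$ of rate $1$ and a server $v'$ of rate $2\kappa$ lead to the exit. A further $d$ servers of rate $M$, called relays, lead to $v$. Queue 1 is joined to $v$, queue 3 to $v'$, and queue 2 to $v'$ and to all relays. Sending queue 1 through $v$ and the other two through $v'$ routes $\kappa\lambda$.

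Only queue 2 has a choice. Let it address a uniformly random relay. Then traffic of rate $1+2\beta$ must pass through $v$, so the network is unstable. By symmetry, queue 2 has zero expected regret against each relay.

To compare with $v'$, let $J$ be the number of full relays, and let
\[
V=Q_2+J+(1-\beta)X_v+\tfrac\beta2\,\one[J=0].
\]
If $X_v=1$, the drift of $V$ is at most $(1-2\beta)-(1-\beta)=-\beta$. If $X_v=0$ and $Q_2+J\ge1$, then moves that lower $V$ by at least $\beta/2$ occur at rate at least $M$, so the drift is at most $2-M\beta/2=-1$. In the remaining case $V=\beta/2$ and the drift is at most $2$. The jumps of $V$ have size at most $1$. Their expected number by time $t$ is at most $6t$, since a packet of queue 2 causes at most four and a packet of queue 1 at most two. Hence
\[
0\le\E V(t)^2\le1+7t-2\beta\int_0^t\E V(t')\,dt' ,
\]
and the long-run average of $\E J$ is at most $14\kappa$, whatever $d$ is.

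Queue 3 and $v'$ evolve independently of the rest of the network. They form an ergodic chain, since their saturated throughput $2\kappa M/(2\kappa+M)$ exceeds $1$. So $\Pr[X_{v'}=1]\to1/(2\kappa)$. Also $\liminf_t\Pr[Q_2>0]\ge\lambda_2/(\lambda_2+M)$, because $Q_2$ leaves $0$ at rate $\lambda_2$ and returns there at rate at most $M$. The expected regret against $v'$ accumulates at rate at most
\[
M\bigl(\E J/d-\Pr[Q_2>0]\,\Pr[X_{v'}=1]\bigr).
\]
The long-run average of this rate is negative for large $d$.
\end{proof}

\section{Larger Buffers and Several Destinations}\label{sec:ext}

\subsection{The Effect of Buffer Size}
Theorem~\ref{thm:main} reduces the use of larger buffers to finding efficient solutions of \eqref{eq:balance}, a problem in which the network plays no role. One simple solution keeps the one-bit reward. For any $z>0$, take
\[
w(k)\propto z^k,\qquad\phi(k)=\one[k\ge1],\qquad g(k,l)=\one[k\ge1\text{ and }k+l\le b].
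\]
Dividing \eqref{eq:balance} by $w(k)w(l)$, both sides equal $\one[k\ge1]-\one[l\ge1]$ if $k+l\le b$, and both vanish otherwise. The efficiency is $w(0)\,\E\ell$. For $b=20$ and $z=0.85$ it exceeds $\frac34$. The optimal order needs a smoother rule.

\begin{lemma}\label{lm:rule}
For every $b$ there is an admission rule with efficiency at least $1-220/(b+1)$.
\end{lemma}
\begin{proof}
For $-1\le k\le b+1$, let $\zeta(k)=(k+1)(b+1-k)$ and $w(k)=\zeta(k)^2/M$, where
\[
M=\sum_{k=0}^b\zeta(k)^2=\frac{(b+2)^5-(b+2)}{30}\ge\frac{(b+1)^5}{30}.
\]
Then $w(-1)=w(b+1)=0$, and $w$ is log-concave with mean $b/2$. So $\alpha(k)=w(k-1)/w(k)$ is nondecreasing on $\{0,\dots,b\}$. Set $\phi(k)=\chi(\alpha(k))$, where $\chi(a)=a^2/2$ for $0\le a\le1$ and $\chi(a)=1-1/(2a^2)$ for $a\ge1$. For $0\le a\le a'$ with $a'>0$ we have
\begin{equation}\label{eq:chi}
0\le\chi(a')-\chi(a)\le1-a/a' .
\end{equation}
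If $a\le1\le a'$, this is the inequality of arithmetic and geometric means. Otherwise the difference is at most $\frac12(1-(a/a')^2)\le1-a/a'$.

For $0\le k,l\le b$, define $g(k,l)=F(k,l)/(w(k)w(l))$, where
\[
F(k,l)=\sum_{j=0}^{\min(b-k,\,l)}w(k+j)\,w(l-j)\bigl(\phi(k+j)-\phi(l-j)\bigr).
\]
Equation \eqref{eq:balance} holds by construction. If $k=0$ or $l=b$, the sum covers a whole antidiagonal of the square, and it vanishes by antisymmetry.

Next we check that $0\le g\le1$. For $k>l$, inequality \eqref{eq:chi} and $w(k)/\alpha(k)\ge w(k+1)$ give
\[
0\le w(k)w(l)\bigl(\phi(k)-\phi(l)\bigr)\le w(k)w(l)-w(k+1)w(l-1).
\]
Applying this to each term of the sum and telescoping yields $0\le F(k,l)\le w(k)w(l)$ for $k>l$. For $1\le k\le l\le b-1$, the terms from $(k,l)$ to $(l,k)$ cancel. So $F(k,l)=F(l+1,k-1)$, which lies between $0$ and $w(l+1)w(k-1)$. This last product is at most $w(k)w(l)$, since $\alpha(k)\le\alpha(l+1)$.

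It remains to bound the efficiency. With $\ell\sim w$,
\[
\Cov(\ell,\alpha(\ell))=\sum_{k=0}^{b-1}w(k)\Bigl(k+1-\frac b2\Bigr)=1-w(b)\Bigl(1+\frac b2\Bigr)\ge1-\frac{30}{(b+1)^2}.
\]
For $0\le k\le b$ we have $|\zeta(k)-\zeta(k-1)|\le b+1\le\zeta(k)$, and therefore
\[
\E(\alpha(\ell)-1)^2=\frac1M\sum_{k=0}^b\frac{(\zeta(k)^2-\zeta(k-1)^2)^2}{\zeta(k)^2}\le\frac{9(b+1)^3}M\le\frac{270}{(b+1)^2}.
\]
The derivative of $\chi$ is $3$-Lipschitz and equals $1$ at $a=1$, so $|\chi(a)-\frac12-(a-1)|\le\frac32(a-1)^2$. Using $|\ell-b/2|\le b/2$, we conclude that
\[
\gamma\ge1-\frac{30}{(b+1)^2}-\frac{3b}4\cdot\frac{270}{(b+1)^2}\ge1-\frac{220}{b+1}.\qedhere
\]
\end{proof}

\subsection{Several Destinations}
Suppose there are several exits, and the packets of each queue must reach a prescribed one. A vector is now routable if there is a flow for each exit, from the queues assigned to it, such that the flows together have outflow at most $\mu_u$ at every router $u$.

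Each server keeps a buffer of size $b$ for each exit. At its turn, a router either holds, with reward $0$, or chooses a destination and an out-neighbor $v$, with reward $\phi(\ell_u)-\phi(\ell_v)$. The levels and the move refer to the buffers of the chosen destination. A queue may choose only its own destination, and an exit may be addressed only for its own packets. With a single exit, these rewards differ from the earlier ones by a term that does not depend on the action. Steadiness is defined as before, with regret measured in the new rewards.

\begin{corollary}\label{cor:multi}
Theorem~\ref{thm:main} holds for networks with several destinations.
\end{corollary}
\begin{proof}
Form a graph with one copy of the servers and their arcs for each destination. Attach each queue to the copy for its destination, keep in each copy only the arcs into its own exit, and identify the exits. The choices of the routers define a profile on this graph, still with $\sum_er_e\le1$. Lemmas~\ref{lm:entropy} and~\ref{lm:slow} do not depend on which router controls which arc, so they hold with $m$ in the definition of $H$ replaced by the number of buffers. In Lemma~\ref{lm:regret}, compare router $u$ with the distribution that chooses each copy $e$ of each of its arcs with probability $f_e/\mu_u$, and otherwise holds. These probabilities sum to at most $1$ by the joint capacity constraint, and the flow is conserved in each copy. The drift computation is unchanged.
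\end{proof}

Lemma~\ref{lm:exp3}, applied with $\delta/2$ after mapping the rewards affinely into $[0,1]$, again provides steady learners.

\section{Conclusion}
One-packet buffers, one bit of feedback and slow no-regret learning keep any network stable at loads up to a quarter of its flow capacity, and no scheduler can guarantee more. The loss falls to $\Theta(1/b)$ with buffers of size $b$. The analysis also shows a limit of regret as a model of learning in games with a state. On a path of length $L$, low regret allows a loss of order $L$, while low regret with slow movement allows only a constant. Slow learners cannot time their actions to the state, and entropy turns this restriction into a bound on their rewards.

Three questions remain. The first is whether a constant factor holds with synchronous rounds, where simultaneous moves break identity~\eqref{eq:Z}. The second is whether packets with different destinations can share a small buffer. The third concerns delay: we bound the backlog, but our thresholds $B$ are large, and we have not tried to find the best dependence on the size of the network.

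\end{document}
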